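\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\qq}{\boldsymbol{q}}
\newcommand{\MM}{\boldsymbol{M}}
\newcommand{\NN}{\boldsymbol{N}}
\newcommand{\II}{\boldsymbol{I}}

\title{A Short Convergence Proof for\\ Variable Metric Three Operator Splitting}
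\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable metric three operator splitting (VMTOS) is a proximal algorithm of Suh and Isaac for minimizing $f+g+h$, where all three functions are convex and $f$ is smooth.
Their main theorem bounds the best saddle-point residual after $k$ iterations by $\tilde O(k^{-1/2})$.
We give a short, self-contained proof of this theorem, with the same hypotheses and the same constant.
Squaring the dual update gives one identity from which both the residual estimate and the descent estimate follow, so the Lagrangian gap inequality behind the original proof is not needed.
The drift of the metric is bounded by inspecting one matrix, the last one rejected by the line search.
The argument also recovers the linear rate under strong convexity, improves $O$ to $o$ in the sublinear rate, and allows $\partial g$ and $\partial h$ to be replaced by arbitrary maximal monotone operators.
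\end{abstract}

\section{Introduction}

Our setting is the composite problem
\begin{equation}\label{eq:problem}
\minimize_{\xx\in\mathbb{R}^n}\ f(\xx)+g(\xx)+h(\xx)
\end{equation}
with three convex terms. Typically $f$ is a smooth loss, while $g$ and $h$ are penalties or constraints that are easy to handle one at a time.

\citet{davis2017} solve \eqref{eq:problem} by three operator splitting, using a step size determined by the Lipschitz constant of $\nabla f$.
\citet{pedregosa2018} find the step size by backtracking instead.
\citet{suh2026} replace the step size by a symmetric positive definite (s.p.d.) matrix $\MM_k$, which may change in every iteration.
Their method, VMTOS, is restated in Algorithm~\ref{alg:vmtos}. Its notation is explained in Section~\ref{sec:background}.

\begin{algorithm}[ht]
\caption{VMTOS \citep{suh2026}}
\label{alg:vmtos}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\zz_0,\uu_0\in\mathbb{R}^n$, an s.p.d.\ matrix $\widehat\MM_0$, $\rho\ge0$, $\sigma\in(0,1)$, $\tau>1$. Let $d_j:=1+\frac{\rho}{j(1+\log j)}$.
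\FOR{$k=0,1,2,\dots$}
\STATE $\MM_k\gets\widehat\MM_k$
\LOOP
\STATE $\xx_{k+1}\gets\prox_{\MM_k,g}\bigl(\zz_k-\MM_k^{-1}(\uu_k+\nabla f(\zz_k))\bigr)$
\STATE \textbf{if} $D_f(\xx_{k+1},\zz_k)\le\frac{\sigma}{2}\|\xx_{k+1}-\zz_k\|_{\MM_k}^2$, accept $\MM_k$ and leave the loop
\STATE \textbf{otherwise} reject $\MM_k$ and set $\MM_k\gets\tau\MM_k$
\ENDLOOP
\STATE $\zz_{k+1}\gets\prox_{\MM_k,h}(\xx_{k+1}+\MM_k^{-1}\uu_k)$
\STATE $\uu_{k+1}\gets\uu_k+\MM_k(\xx_{k+1}-\zz_{k+1})$ \hfill\COMMENT{dual update}
\STATE select any s.p.d.\ $\widehat\MM_{k+1}$ with $d_{k+1}^{-1}\MM_k\preceq\widehat\MM_{k+1}\preceq d_{k+1}\MM_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Our contribution}

The main theorem of \citet[Theorem~3.6]{suh2026} is an explicit bound on the smallest saddle-point residual in terms of the accumulated change $\Delta_{0,k}$ of the metric.
Together with their estimate of $\Delta_{0,k}$ (Theorem~3.5 there), it gives the rate $O((\log k)^{2\rho}/\sqrt{k})$.
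We prove both statements in full, as Theorems~\ref{thm:main} and~\ref{thm:drift}, and remove the two longest steps of the original argument.

The first of these steps is an estimate of the Lagrangian gap against an arbitrary primal-dual pair.
It is assembled from a primal half, involving the values of $g$, and a dual half, involving the values of $h^*$.
The gap is then discarded, and a separate computation bounds the distance between consecutive iterates.
We square the dual update instead, which gives identity \eqref{eq:square}.
Evaluated at the previous iterate, this identity bounds the residual. Evaluated at a solution, it gives descent.
No value of $g$, $h$, $h^*$ or the Lagrangian enters the proof.

The second step bounds the backtracking in each iteration and combines these bounds through two nested recursions.
We need no recursion here, because the last rejected matrix alone bounds the total number of rejections.

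The main theorem then follows from one telescoping sum, which also improves the rate to $o((\log k)^{2\rho}/\sqrt{k})$.
Keeping one nonnegative term in the descent estimate gives the remaining theorem of \citet[Theorem~3.8]{suh2026}, on linear convergence.
We do not revisit their Barzilai--Borwein rules for selecting $\widehat\MM_{k+1}$.

\subsection{Related work}

The only earlier proof of the main theorem that we know is that of \citet{suh2026}, who adapt the gap inequality of \citet{pedregosa2018}.
We keep three ingredients of their proof: the pair of subgradients that certifies the residual, the norm comparison that produces the constant $K$ in \eqref{eq:K}, and the integral bound on $\prod_j d_j$.
The general frameworks closest to VMTOS do not cover it.
\citet{goncalves2018} require summable changes of the metric, whereas $\sum_j(d_j-1)=\infty$ for $\rho>0$.
\citet{atenas2026} treat three operator splitting with scalar step sizes that converge.

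Our treatment of one iteration is in the spirit of known arguments for the Douglas--Rachford method, which is the case of $f=0$ and a scalar metric.
There the decrease of the primal-dual distance was derived from monotonicity by \citet{svaiter2011}; see also \citet{bauschke2017dr}, \citet{svaiter2018}, and, for varying step sizes, \citet{lorenz2019}.
\citet{davis2017} also argue by monotonicity, for step sizes tied to known constants.

The individual tools are classical.
Comparing a pair $(\zz,\uu)$ in the graph of a monotone operator with the sum $\zz+\MM^{-1}\uu$ goes back to \citet{minty1962}.
The three-point identity \eqref{eq:three} is from \citet{chen1993}.
Counting backtracking steps over a whole run is done for scalar step sizes by \citet{nesterov2013}.
Dividing a recursion by its accumulated growth factor is the device of \citet{robbins1971}; see \citet{combettes2013} for such recursions in variable metrics.
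The passage from a convergent series to a little-$o$ rate is also standard \citep[see, e.g.,][Remark~3.6]{atenas2026}.

\section{Background, notation, and assumptions}\label{sec:background}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\vv\|_{\MM}^2:=\langle\MM\vv,\vv\rangle$ for an s.p.d.\ matrix $\MM$, and $\preceq$ for the semidefinite order. Diagonalizing $\MM$ shows that
\begin{equation}\label{eq:norms}
\|\MM\vv\|^2\le\|\MM\|\,\|\vv\|_{\MM}^2,
\qquad
\|\vv\|^2\le\|\MM^{-1}\|\,\|\vv\|_{\MM}^2 .
\end{equation}

\paragraph{Notation for convex functions}
We need only textbook facts about a closed, proper, convex function $\varphi$ and its conjugate $\varphi^*$ \citep{bauschke2017}.
\begin{itemize}
\item The subdifferential is monotone: $\langle\uu-\vv,\xx-\yy\rangle\ge0$ whenever $\uu\in\partial\varphi(\xx)$ and $\vv\in\partial\varphi(\yy)$. The lower bound improves to $\mu\|\xx-\yy\|^2$ if $\varphi$ is $\mu$-strongly convex. Moreover, $\partial\varphi^*=(\partial\varphi)^{-1}$.
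\item The point $\xx=\prox_{\MM,\varphi}(\yy)$ is the unique minimizer of $\varphi+\frac12\|\cdot-\yy\|_{\MM}^2$. It is characterized by $\MM(\yy-\xx)\in\partial\varphi(\xx)$.
\item For differentiable convex $f$, let $D_f(\xx,\zz):=f(\xx)-f(\zz)-\langle\nabla f(\zz),\xx-\zz\rangle\ge0$. This is at most $\frac L2\|\xx-\zz\|^2$ if $\nabla f$ is $L$-Lipschitz, and at least $\frac\mu2\|\xx-\zz\|^2$ if $f$ is $\mu$-strongly convex. Expanding the definition gives
\begin{equation}\label{eq:three}
\langle\nabla f(\zz)-\nabla f(\yy),\xx-\yy\rangle=D_f(\xx,\yy)+D_f(\yy,\zz)-D_f(\xx,\zz).
\end{equation}
\end{itemize}

\paragraph{Saddle points and the residual}
Let $S$ be the set of saddle points of the Lagrangian $f(\xx)+g(\xx)+\langle\uu,\xx\rangle-h^*(\uu)$, that is, the set of pairs $\pp^\star=(\xx^\star,\uu^\star)$ with
\begin{equation}\label{eq:saddle}
-\uu^\star-\nabla f(\xx^\star)\in\partial g(\xx^\star),
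\qquad
\uu^\star\in\partial h(\xx^\star).
\end{equation}
The residual of \citet{suh2026} measures the violation of these conditions:
\begin{equation}\label{eq:residual}
r(\xx,\uu):=\inf\Bigl\{\sqrt{\|\vv\|^2+\|\yy\|^2}\ :\ \vv\in\nabla f(\xx)+\partial g(\xx)+\uu,\ \ \yy\in\partial h^*(\uu)-\xx\Bigr\}.
\end{equation}

\paragraph{Regularity assumptions}
The hypotheses and their labels are those of \citet{suh2026}. The first three are in force throughout. The last two are used only where they are named.
\begin{itemize}\setlength\itemsep{0em}
\item[(A1)] The functions $f,g,h$ are closed, proper and convex on $\mathbb{R}^n$.
\item[(A2)] The function $f$ is differentiable on $\mathbb{R}^n$, and $\nabla f$ is $L$-Lipschitz for some $L\ge0$.
\item[(A3)] $S\ne\emptyset$.
\item[(A4)] $\uu_0\in\partial h(\zz_0)$.
\item[(A5)] There are $0<c\le C<\infty$ such that every accepted metric satisfies $c\II\preceq\MM_k\preceq C\II$.
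\end{itemize}

\section{Convergence}

\paragraph{A single iteration}
If a matrix $\NN$ is rejected in iteration $k$ with trial point $\xx$, then $\sigma\|\xx-\zz_k\|_{\NN}^2<2D_f(\xx,\zz_k)\le L\|\xx-\zz_k\|^2$. Hence
\begin{equation}\label{eq:rejected}
\lambda_{\min}(\NN)<L/\sigma\qquad\text{for every rejected matrix }\NN.
\end{equation}
Each rejection multiplies $\lambda_{\min}$ by $\tau>1$, so every backtracking loop ends.
From now on $\MM_k$ is the accepted matrix, and we put
\[
\pp_k:=(\zz_k,\uu_k),\qquad
\|(\zz,\uu)\|_k^2:=\|\zz\|_{\MM_k}^2+\|\uu\|_{\MM_k^{-1}}^2,\qquad
s_k:=\|\xx_{k+1}-\zz_k\|_{\MM_k}.
\]
The two proximal steps and the dual update say that
\begin{gather}
\MM_k(\zz_k-\xx_{k+1})-\uu_k-\nabla f(\zz_k)\in\partial g(\xx_{k+1}),
\qquad \uu_{k+1}\in\partial h(\zz_{k+1}),\label{eq:inclusions}\\
\zz_{k+1}+\MM_k^{-1}\uu_{k+1}=\xx_{k+1}+\MM_k^{-1}\uu_k.\label{eq:update}
\end{gather}
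For any pair $\qq=(\yy,\vv)$, subtract $\yy+\MM_k^{-1}\vv$ from both sides of \eqref{eq:update} and take squared $\MM_k$-norms:
\begin{equation}\label{eq:square}
\boxed{\ \|\pp_{k+1}-\qq\|_k^2+2\langle\uu_{k+1}-\vv,\zz_{k+1}-\yy\rangle
=\|\xx_{k+1}-\yy+\MM_k^{-1}(\uu_k-\vv)\|_{\MM_k}^2.\ }
\end{equation}
By monotonicity, the inner product is nonnegative whenever $\vv\in\partial h(\yy)$.
The choices $\qq=\pp_k$ and $\qq=\pp^\star$ give the two parts of our only lemma, in which
\begin{equation}\label{eq:K}
K(\MM):=\max\{2\|\MM\|,\|\MM^{-1}\|\}+2L^2\|\MM^{-1}\|.
\end{equation}

\begin{lemma}\label{lem:step}
Let $k\ge0$.
\begin{itemize}
\item[(a)] If $\uu_k\in\partial h(\zz_k)$, which is automatic for $k\ge1$, then $r(\xx_{k+1},\uu_{k+1})^2\le K(\MM_k)\,s_k^2$.
\item[(b)] If $\pp^\star\in S$, then $R_k:=\langle\uu_{k+1}-\uu^\star,\zz_{k+1}-\xx^\star\rangle+D_f(\xx^\star,\zz_k)$ is nonnegative, and
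\[
\|\pp_{k+1}-\pp^\star\|_k^2+(1-\sigma)s_k^2+2R_k\le\|\pp_k-\pp^\star\|_k^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

\paragraph{Bounding the drift of the metric}
As in \citet{suh2026}, let
\[
\Delta(\MM,\NN):=\min\{t\ge1:t^{-1}\MM\preceq\NN\preceq t\MM\},
\qquad
\Delta_{0,k}:=\prod_{j=1}^{k}\Delta(\MM_{j-1},\MM_j),
\]
so that $1=\Delta_{0,0}\le\Delta_{0,1}\le\cdots$. The function $\Delta$ is submultiplicative.
For $t=\Delta(\MM,\NN)$ we have both $\NN\preceq t\MM$ and $\NN^{-1}\preceq t\MM^{-1}$, and therefore
\begin{equation}\label{eq:compare}
\frac{\|\cdot\|_{k+1}^2}{\Delta_{0,k+1}}\le\frac{\|\cdot\|_k^2}{\Delta_{0,k}},
\qquad
K(\MM_k)\le\Delta_{0,k}K(\MM_0).
\end{equation}

\begin{theorem}\label{thm:drift}
For every $k\ge1$,
\[
\Delta_{0,k}\le\max\Bigl\{1,\frac{\tau L}{\sigma\lambda_{\min}(\MM_0)}\Bigr\}\,e^{2\rho}(1+\log k)^{2\rho}.
\]
\end{theorem}
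\begin{proof}See Appendix~\ref{app:drift}.\end{proof}

\paragraph{Pointwise sublinear convergence}
Let $\dist(\pp):=\inf_{\pp^\star\in S}\|\pp-\pp^\star\|_0$, and let $r_k:=\min_{1\le j\le k+1}r(\xx_j,\uu_j)$.
Inequality \eqref{eq:main} below is the main theorem of \citet{suh2026}.

\begin{theorem}\label{thm:main}
Assume (A4), and let $C_p:=K(\MM_0)/(1-\sigma)$. Then
\begin{equation}\label{eq:series}
\sum_{j=0}^{\infty}\frac{r(\xx_{j+1},\uu_{j+1})^2}{\Delta_{0,j}^2}\le C_p\dist(\pp_0)^2 .
\end{equation}
In particular, for every $k\ge0$,
\begin{equation}\label{eq:main}
r_k\le\Delta_{0,k}\dist(\pp_0)\sqrt{\frac{C_p}{k+1}} .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{corollary}
Under (A4), $r_k\in o\bigl((\log k)^{2\rho}/\sqrt{k}\bigr)$.
\end{corollary}
\begin{proof}
The terms of \eqref{eq:series} with $\lfloor k/2\rfloor\le j\le k$ add up to at least $kr_k^2/(2\Delta_{0,k}^2)$. Their sum tends to zero because the series converges. Now apply Theorem~\ref{thm:drift}.
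\end{proof}

\paragraph{Geometric convergence under strong convexity}
So far only the sign of $R_k$ has mattered. Bounding it from below recovers Theorem~3.8 and Corollary~3.9 of \citet{suh2026}.

\begin{theorem}\label{thm:linear}
Assume (A5), and let $f$ and $h^*$ be strongly convex with moduli $\mu_f,\mu_h>0$.
Put $\phi:=\mu_f/C$, $\theta:=c\mu_h/(1+c\mu_h)$ and $\beta:=\sqrt{1-\min\{\phi,\theta\}}\in(0,1)$. For $\pp^\star\in S$, let
\[
E_k:=\|\zz_k-\xx^\star\|_{\MM_k}^2+(1-\theta)^{-1}\|\uu_k-\uu^\star\|_{\MM_k^{-1}}^2 .
\]
Then $E_k\le\Delta_{0,k}\,\beta^{2k}E_0$ for every $k\ge0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:linear}.\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:linear}, the saddle point is unique, and each of $\dist(\pp_k)$, $\|\xx_k-\xx^\star\|+\|\uu_k-\uu^\star\|$ and $r(\xx_k,\uu_k)$ is $O((\log k)^\rho\beta^k)$.
\end{corollary}
\begin{proof}
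Lemma~\ref{lem:step}(b) and Theorems~\ref{thm:drift} and~\ref{thm:linear} give
\[
(1-\sigma)s_k^2\le\|\pp_k-\pp^\star\|_k^2\le E_k\in O((\log k)^{2\rho}\beta^{2k}).
\]
By (A5), the norms involved are uniformly equivalent to the Euclidean norm, and $K(\MM_k)$ is bounded.
The rate therefore holds for $\pp_k-\pp^\star$, for $\xx_{k+1}-\zz_k$ and hence $\xx_{k+1}-\xx^\star$, and, by Lemma~\ref{lem:step}(a), for the residual.
Since $\pp_k$ converges to every $\pp^\star\in S$, there is only one such point.
\end{proof}

\begin{remark}[Monotone inclusions]
The proofs use $g$ and $h$ only through \eqref{eq:saddle}, \eqref{eq:residual}, \eqref{eq:inclusions}, (A4) and monotonicity.
They therefore apply unchanged to the inclusion $0\in\nabla f(\xx)+A(\xx)+B(\xx)$ with maximal monotone $A$ and $B$, which need not have a Lagrangian.
Replace $\partial g,\partial h,\partial h^*$ by $A,B,B^{-1}$, and replace the proximal maps by $(\II+\MM_k^{-1}A)^{-1}$ and $(\II+\MM_k^{-1}B)^{-1}$, which are single-valued and everywhere defined \citep{minty1962}.
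In Theorem~\ref{thm:linear}, the hypothesis on $h^*$ becomes $\mu_h$-strong monotonicity of $B^{-1}$.
\end{remark}

\section{Conclusion}

The convergence theorems for VMTOS follow from two observations: the square of the dual update controls both the residual and the distance to a solution, and the last rejected matrix controls all backtracking.
This route keeps the constants of \citet{suh2026} and shows that their rates do not depend on the nonsmooth terms being subdifferentials.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:step} (one iteration)}\label{app:step}

\begin{proof}
Write $\MM,\zz,\uu$ for $\MM_k,\zz_k,\uu_k$, and $\xx,\zz_+,\uu_+$ for $\xx_{k+1},\zz_{k+1},\uu_{k+1}$.

(a) Identity \eqref{eq:square} with $\qq=\pp_k$ gives $\|\zz-\zz_+\|_{\MM}^2+\|\uu-\uu_+\|_{\MM^{-1}}^2\le s_k^2$.
By \eqref{eq:inclusions} and \eqref{eq:update},
\[
\MM(\zz-\zz_+)+\nabla f(\xx)-\nabla f(\zz)\in\nabla f(\xx)+\partial g(\xx)+\uu_+,
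\qquad
\MM^{-1}(\uu-\uu_+)\in\partial h^*(\uu_+)-\xx .
\]
Insert these two vectors in \eqref{eq:residual}. Using $\|\vv+\yy\|^2\le2\|\vv\|^2+2\|\yy\|^2$, (A2) and \eqref{eq:norms}, we get
\[
r(\xx,\uu_+)^2
\le2\|\MM\|\,\|\zz-\zz_+\|_{\MM}^2+2L^2\|\MM^{-1}\|\,s_k^2+\|\MM^{-1}\|\,\|\uu-\uu_+\|_{\MM^{-1}}^2
\le K(\MM)\,s_k^2 .
\]

(b) Both terms of $R_k$ are nonnegative, by monotonicity of $\partial h$ and convexity of $f$.
Put $\bar\xx:=\xx-\xx^\star$ and $\bar\uu:=\uu-\uu^\star$. Identity \eqref{eq:square} with $\qq=\pp^\star$ gives
\begin{align*}
\|\pp_{k+1}-\pp^\star\|_k^2+2\langle\uu_+-\uu^\star,\zz_+-\xx^\star\rangle
&=\|\bar\xx\|_{\MM}^2+2\langle\bar\uu,\bar\xx\rangle+\|\bar\uu\|_{\MM^{-1}}^2\\
&=\|\pp_k-\pp^\star\|_k^2-s_k^2-2\langle\MM(\zz-\xx)-\bar\uu,\bar\xx\rangle ,
\end{align*}
where the second equality comes from squaring $\zz-\xx^\star=\bar\xx+(\zz-\xx)$.
To bound the last inner product, apply monotonicity of $\partial g$ to \eqref{eq:inclusions} and \eqref{eq:saddle}, and then use \eqref{eq:three}, $D_f(\xx,\xx^\star)\ge0$ and the acceptance test:
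\[
\langle\MM(\zz-\xx)-\bar\uu,\bar\xx\rangle
\ge\langle\nabla f(\zz)-\nabla f(\xx^\star),\bar\xx\rangle
\ge D_f(\xx^\star,\zz)-D_f(\xx,\zz)
\ge D_f(\xx^\star,\zz)-\tfrac{\sigma}{2}s_k^2 .
\]
Substituting this in the previous display proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift} (drift of the metric)}\label{app:drift}

\begin{proof}
Let $P:=d_1\cdots d_k\ge1$, and let $b$ be the total number of rejections in iterations $1,\dots,k$.
The algorithm passes from $\MM_0$ to $\MM_k$ by $k$ selections and $b$ multiplications by $\tau$, so $\Delta_{0,k}\le\tau^bP$.
If $b\ge1$, the last of the $b$ rejected matrices, $\NN$, is reached from $\MM_0$ by at most $k$ selections and exactly $b-1$ multiplications.
Thus $\NN\succeq\tau^{b-1}P^{-1}\MM_0$, and \eqref{eq:rejected} gives $\tau^{b-1}P^{-1}\lambda_{\min}(\MM_0)<L/\sigma$.
Whether or not $b=0$, it follows that
\[
\Delta_{0,k}\le\tau^bP\le\max\Bigl\{1,\frac{\tau L}{\sigma\lambda_{\min}(\MM_0)}\Bigr\}P^2 .
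\]
Finally,
\[
\log P\le\sum_{j=1}^k\frac{\rho}{j(1+\log j)}\le\rho+\int_1^k\frac{\rho\,dt}{t(1+\log t)}=\rho+\rho\log(1+\log k).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (pointwise convergence)}\label{app:main}

\begin{proof}
Fix $\pp^\star\in S$ and let $V_j:=\|\pp_j-\pp^\star\|_j^2/\Delta_{0,j}$.
Parts (a) and (b) of Lemma~\ref{lem:step}, each combined with \eqref{eq:compare}, give for every $j\ge0$
\[
\frac{r(\xx_{j+1},\uu_{j+1})^2}{\Delta_{0,j}^2}\le K(\MM_0)\frac{s_j^2}{\Delta_{0,j}}\le C_p\,(V_j-V_{j+1}).
\]
Summing over $j$ and taking the infimum over $\pp^\star$ proves \eqref{eq:series}.
Each of the first $k+1$ terms of the series is at least $r_k^2/\Delta_{0,k}^2$, which proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear} (strong convexity)}\label{app:linear}

Given Lemma~\ref{lem:step}(b), we weight the two errors as \citet{pedregosa2018} and \citet{suh2026} do.

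\begin{proof}
Strong convexity and (A5) give
\[
2R_k\ge\mu_h\|\uu_{k+1}-\uu^\star\|^2+\mu_f\|\zz_k-\xx^\star\|^2
\ge c\mu_h\|\uu_{k+1}-\uu^\star\|_{\MM_k^{-1}}^2+\phi\|\zz_k-\xx^\star\|_{\MM_k}^2 .
\]
Since $1+c\mu_h=(1-\theta)^{-1}$, Lemma~\ref{lem:step}(b) yields
\[
\|\zz_{k+1}-\xx^\star\|_{\MM_k}^2+\frac{\|\uu_{k+1}-\uu^\star\|_{\MM_k^{-1}}^2}{1-\theta}
\le(1-\phi)\|\zz_k-\xx^\star\|_{\MM_k}^2+\|\uu_k-\uu^\star\|_{\MM_k^{-1}}^2
\le\beta^2E_k .
\]
The left side is at least $E_{k+1}/\Delta(\MM_k,\MM_{k+1})$, and induction on $k$ finishes the proof.
\end{proof}

\end{document}
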